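\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic,natbib,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defini}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Trading Time for Regret in Low-Rank Generalized Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear bandit whose arms are $d\times d$ matrices and whose unknown parameter has rank $r$. Ignoring the rank gives $\widetilde O(d^2\sqrt T)$ regret in polynomial time. The algorithm of \citet{lu} gives $\widetilde O(d^{3/2}\sqrt{rT})$ regret on any arm set, in time exponential in $dr$. We fill in the whole range between them. For every $k\le dr$ we give an algorithm with running time $\exp(\widetilde O(k))$ and regret $\widetilde O(d^2r\sqrt{T/k})$. It needs no exploration distribution and no bound on the smallest singular value, it covers generalized linear rewards, and the arm set may change in response to the past. Its core is a forecaster for worst-case online regression in which the Hilbert series of the parameter set takes the place of a covering number. We then show that the trade-off is optimal for changing arm sets, up to $d^{o(1)}$ factors and throughout the range $r^2\le k\le dr$, if a negatively spiked Wishart problem is hard. We support this assumption with a low-degree lower bound. Under the same assumption, and even on a fixed arm set, a polynomial improvement over $d^2\sqrt T$ needs time $\exp(r^2d^{\Omega(1)})$, and our algorithm shows that this much time is enough.
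\end{abstract}

\section{Introduction}
In a low-rank bandit problem the learner repeatedly picks a matrix $X_t\in\R^{d_1\times d_2}$ and receives a noisy reward with mean $\mu(\ip{X_t}{\Theta^*})$. The link function $\mu$ is known, and the unknown matrix $\Theta^*$ has rank at most $r$. The model fits applications in which an action pairs two kinds of objects, such as users and products or drugs and proteins. In this section we take $d_1=d_2=d$.

A learner that treats $\Theta^*$ as a vector has regret $\widetilde O(d^2\sqrt T)$ \citep{oful}. \citet{lu} showed that low rank helps on every arm set: their algorithm LowLOC has regret $\widetilde O(d^{3/2}\sqrt{rT})$. However, it keeps a weight for each of $T^{\Theta(dr)}$ matrices. Their efficient algorithm LowESTR needs a well-conditioned exploration distribution, and its regret grows with $1/\omega_r$, where $\omega_r$ is a lower bound on the $r$-th singular value of $\Theta^*$. They asked whether an efficient algorithm can avoid the dependence on $\omega_r$. Later efficient algorithms also depend on the conditioning of the arm set or of $\Theta^*$. As far as we know, a search over all low-rank matrices has remained the only way to profit from low rank in general. We therefore ask:
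\begin{center}
\emph{How small can the regret be on arbitrary arm sets, for a given amount of computation?}
\end{center}

For constant $r$ our answer is easy to state. Time $\exp(d^{\alpha+o(1)})$ buys regret $d^{2-\alpha/2+o(1)}\sqrt T$ for every $\alpha\in(0,1]$, and for changing arm sets the exponent $2-\alpha/2$ is optimal under a hardness assumption. Our contributions are the following.
\begin{enumerate}
\item We give a deterministic online forecaster that competes with all rank-$r$ matrices on adversarial data. It takes time $d^{O(k\log T)}$ and has squared-loss regret $O(d^2r^2\log(T)/k)$. This is a case of a general result (Theorem~\ref{thm:hf}), which bounds regret and running time for any parameter set in terms of its Hilbert series.
\item We use the forecaster in the bandit algorithm LowHF, whose regret is $\widetilde O(d^2r\sqrt{T/k})$ for linear and generalized linear rewards (Theorems~\ref{thm:lin} and~\ref{thm:glm}). The choice $k=r^2$ gives the rate of the unstructured approach, and $k=dr$ gives the rate of LowLOC. These upper bounds are unconditional.
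\item We prove a lower bound (Theorem~\ref{thm:lower}), conditional on Assumption~\ref{as:hard}. It matches the upper bound when the arm set may depend on the past. For a fixed arm set it is smaller by a factor $\sqrt k/r$. In that case it identifies the running time at which low rank starts to help, but not the whole curve.
\end{enumerate}

\section{Related Work}
Low-rank bandits with rank-one arms were studied by \citet{jun19} and \citet{jang21}, and general matrix arms by \citet{lu}. The efficient algorithms of \citet{kang} and \citet{jang24} have bounds that involve an exploration constant of the arm set and, at the $\sqrt T$ rate, also $1/\omega_r$. On balls and spheres faster rates are possible \citep{lh,huang}. We do not settle the conjecture of \citet{lu} that $d^{3/2}\sqrt{rT}$ is optimal on some fixed arm set when computation is free. Arm sets that react to the past can be harder than fixed ones; see \citet{jin} for unstructured linear bandits.

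The closest precedent for our trade-off is due to \citet{hk}. They show that degree-$k$ sum-of-squares refutes a system of $O(p^2/k)$ quadratic equations in $p$ unknowns with independent random coefficients, and they prove a matching low-degree bound. Similar trade-offs hold for random constraint satisfaction \citep{rrs}. Our forecaster attains the same order $p^2/k$, with $p\asymp dr$, when the equations are noisy and are chosen one at a time by an adversary. Working with the degree-$j$ polynomials on an algebraic set, and exploiting that there are few of them, is an established idea \citep{xl,barvinok,jlv}. Our norms are those of a symmetric Fock space \citep[see][]{arveson}. The prediction rule is an instance of defensive forecasting \citep{vovk}, its treatment of the endpoints follows \citet{co}, and its guarantee has the second-order form of \citet{metagrad}. We have not seen the potential function, or Lemma~\ref{lem:balance} behind it, in earlier work.

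Negatively spiked Wishart problems were proposed as a source of hardness by \citet{bkw}. They were applied to sparse regression by \citet{kkmr} and \citet{bdt}, and the planted distribution of \citet{hk} is of a similar kind. Our reduction combines such a problem with the graphs of \citet{rs}.

\section{Preliminaries}
\subsection{Low-rank (Generalized) Linear Bandit}
The parameter $\Theta^*\in\R^{d_1\times d_2}$ has rank at most $r\le\min\{d_1,d_2\}$ and satisfies $\|\Theta^*\|_F\le1$. In round $t$ the learner is shown a compact set $\mathcal X_t$ of matrices with Frobenius norm at most one. It picks $X_t\in\mathcal X_t$ and observes
\[
y_t=\mu(\ip{X_t}{\Theta^*})+\eta_t ,
\]
where $\eta_t$ is centered and $R$-sub-Gaussian given the past and $X_t$. We speak of a \emph{fixed} arm set if $\mathcal X_t$ is the same in all rounds, and of \emph{changing} arm sets if it may depend on earlier arms and rewards. The regret is
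\[
R_T=\sum_{t=1}^T\Big(\max_{X\in\mathcal X_t}\mu(\ip X{\Theta^*})-\mu(\ip{X_t}{\Theta^*})\Big).
\]
\begin{assumption}\label{as:link}
There are $0<\kappa_\mu\le L_\mu$ such that $\kappa_\mu(u-v)\le\mu(u)-\mu(v)\le L_\mu(u-v)$ for $-1\le v\le u\le1$.
\end{assumption}
In the \emph{linear} case $\mu$ is the identity and $\kappa_\mu=L_\mu=R=1$.

\subsection{Model of Computation}
Like \citet{lu}, we count arithmetic operations and leave the optimistic choice of an arm to an oracle. Given an ellipsoid $\mathcal C$, the oracle returns a pair $(X,\Theta)\in\mathcal X_t\times\mathcal C$ that maximizes $\ip X\Theta$ up to an additive error $1/T$. The unstructured algorithm needs the same oracle, and no rank constraint enters it. For the arm sets in our lower bound it runs in polynomial time.

\paragraph{Other notations.} We set $D=d_1d_2$ and identify matrices with vectors in $\R^D$. We assume $D\ge2$ and $T\ge3$, and put $\ell=\lceil\log T\rceil$ and $[n]=\{1,\dots,n\}$. The symbol $\widetilde O$ hides polylogarithmic factors in $D$, $T$ and $1/\delta$.

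\section{Low-rank Linear Bandit with a Time Budget}
\begin{algorithm}[t]
\caption{Low-Rank Bandit with the Hilbert Forecaster (LowHF)}\label{alg:bandit}
\begin{algorithmic}[1]
\STATE \textbf{Input:} rank $r$, budget $k$, horizon $T$, failure rate $\delta$, link $\mu$, constants $\kappa_\mu,L_\mu,R$.
\STATE Start Algorithm~\ref{alg:hf} with $\mathcal Z,\Lambda,K$ from Lemma~\ref{lem:hilbert}, and let $B=140\Lambda K$.
\STATE Set $Y=2L_\mu+R\sqrt{2\log(4T/\delta)}$ and $\beta=5BY^2/\kappa_\mu^2$.
\FOR{$t=1,\dots,T$}
\STATE Let $\mathcal C_{t-1}=\{\Theta:\|\Theta\|_F^2+\sum_{s<t}(\hat y_s-\ip{X_s}\Theta)^2\le\beta\}$.
\STATE Get $(X_t,\widetilde\Theta_t)\in\mathcal X_t\times\mathcal C_{t-1}$ from the oracle (take any arm if $\mathcal C_{t-1}$ is empty).
\STATE Give $X_t$ to the forecaster and obtain $\hat y_t$. Pull $X_t$ and observe $y_t$.
\STATE Give the forecaster $g_t=(\mu(\hat y_t)-y_t)/Y$, clipped to $[-1,1]$.
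\ENDFOR
\end{algorithmic}
\end{algorithm}

Our main upper bound concerns LowHF (Algorithm~\ref{alg:bandit}).
\begin{thm}[Regret of LowHF]\label{thm:lin}
Let $k$ be an integer with $1\le k\le r\min\{d_1,d_2\}$, and let $\delta\in(0,1)$. In the linear case, for fixed or changing arm sets, with probability at least $1-\delta$,
\[
R_T=O\Big(d_1d_2\,r\sqrt{T/k}\;\log T\,\sqrt{\log(T/\delta)}\Big).
\]
Each round takes one oracle call and $(d_1d_2)^{O(k\log T)}$ operations.
\end{thm}
For example, with $d_1=d_2=d$ and constant $r$, time $\exp(\widetilde O(\sqrt d))$ gives regret $\widetilde O(d^{7/4}\sqrt T)$. The rest of this section explains the design.

\subsection{Optimism and Confidence Sets}
As in LowLOC, the outer loop is the online-to-confidence-set conversion of \citet{o2cs}. The predictions $\hat y_s$ define an ellipsoid of squared radius $\beta$, and optimism turns it into regret $\widetilde O(\sqrt{D\beta T})$. Since $\beta$ is essentially the regret of the forecaster, what remains is to predict well without enumerating low-rank matrices.

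\subsection{Online Prediction through the Hilbert Series}
In each round the forecaster sees $X_t$ with $\|X_t\|_F\le1$, predicts $\hat y_t\in[-1,1]$, and receives a number $g_t\in[-1,1]$. One may think of $g_t$ as the slope of a loss at $\hat y_t$. An adversary chooses both $X_t$ and $g_t$.

The construction works for any nonempty set $\mathcal Z\subseteq\R^{D+1}$; the comparators are the $\Theta$ with $(\Theta,1)\in\mathcal Z$. Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$, regarded as functions on $\mathcal Z$. It is the dual of
\[
\mathcal V_j=\operatorname{span}\{z^{\otimes j}:z\in\mathcal Z\},\qquad \mathcal V_0=\R .
\]
The \emph{Hilbert series} of $\mathcal Z$ is $H(u)=\sum_{j\ge0}\dim(\mathcal P_j)\,u^j$. It converges for $0\le u<1$.

\paragraph{The algebra.} Fix a degree $K$ and a number $\Lambda>1$, and put $\lambda=50\Lambda$. Let $\mathcal A$ be the formal direct sum $\mathcal P_0\oplus\dots\oplus\mathcal P_K$. For $x\in\R^{D+1}$, let $\M_x:\mathcal A\to\mathcal A$ multiply by the linear form $z\mapsto\ip xz$ and discard the part of degree $K+1$. The operators $\M_x$ are nilpotent, depend linearly on $x$, and commute with one another.

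\paragraph{The norms.} A positive definite matrix $G$ gives $\mathcal V_j$ the squared norm $F^\top G^{\otimes j}F$. Let $|\cdot|_G$ be the dual norm on $\mathcal P_j$, so that
\begin{equation}\label{eq:eval}
|f(z)|\le|f|_G\,(z^\top Gz)^{j/2}\qquad(f\in\mathcal P_j,\ z\in\mathcal Z).
\end{equation}
Put $G_0=2K\cdot I$. For $f\in\mathcal A$ with homogeneous parts $f^{(j)}$, define two Euclidean norms by
\[
\|f\|_G^2=\sum_{j=0}^K\frac{j!}{\lambda^j}|f^{(j)}|_G^2,\qquad
\|f\|_\circ^2=\sum_{j=0}^K\Lambda^{\ell j}\frac{j!}{\lambda^j}|f^{(j)}|_{G_0}^2 .
\]

\paragraph{The potential.} For $S\in\R^{D+1}$, let $W(S,G)$ be the positive definite operator on $(\mathcal A,\|\cdot\|_\circ)$ determined by
\[
\ip{f}{W(S,G)f}_\circ=\|e^{\M_S}f\|_G^2,\qquad\text{and let}\qquad \Phi(S,G)=\tr\big(W(S,G)^{1/\ell}\big).
\]
Algorithm~\ref{alg:hf} predicts so that $\Phi$ does not increase to first order.

\begin{algorithm}[t]
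\caption{Hilbert Forecaster}\label{alg:hf}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mathcal Z$, $\Lambda$, $K$, $T$. Set $S_0=0$ and $G_0=2K\cdot I$.
\FOR{$t=1,\dots,T$}
\STATE Receive $X_t$ and form the affine function $\phi_t(y)=\tr\big(W(S_{t-1},G_{t-1})^{1/\ell}\,\M_{(-X_t,y)}\big)$.
\STATE If $\phi_t$ has a zero in $[-1,1]$, let $\hat y_t$ be one. Otherwise let $\hat y_t=-\operatorname{sign}\phi_t(0)$.
\STATE Receive $g_t$. Set $\tilde g_t=g_t$ if $g_t\phi_t(\hat y_t)\le0$, and $\tilde g_t=0$ otherwise.
\STATE With $x_t=(-X_t,\hat y_t)$, set $S_t=S_{t-1}+\tilde g_tx_t$ and $G_t=G_{t-1}+x_tx_t^\top$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Guarantee of the Hilbert Forecaster]\label{thm:hf}
Suppose $K\ge\ell\log\big(eH(1/\Lambda)\big)$, and let $B=140\Lambda K$. For all input sequences, all $t\le T$, and all $\Theta$ with $\|\Theta\|_F\le1$ and $(\Theta,1)\in\mathcal Z$,
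\[
\sum_{s\le t}g_s\big(\hat y_s-\ip{X_s}\Theta\big)\le\sqrt{B\big(4K+Q_t(\Theta)\big)},\qquad\text{where }Q_t(\Theta)=\sum_{s\le t}\big(\hat y_s-\ip{X_s}\Theta\big)^2 .
\]
\end{thm}
The proof is in Appendix~\ref{app:hf}. The idea is that exponential weights keeps a weight for each point of a net, whereas $W^{1/\ell}$ keeps a weight for each direction in a space of polynomials. A direction of degree $j$ starts with weight $\Lambda^{-j}$, so $H(1/\Lambda)$ plays the part of the number of experts. A larger $\Lambda$ lets us stop at a lower degree, and the price is a learning rate of order $1/\Lambda$. The exponent $1/\ell$ shrinks ratios of size $\mathrm{poly}(T)$ to constants, which is why the conditioning of the data does not enter.

Low-rank matrices have a small Hilbert series.
\begin{lemma}\label{lem:hilbert}
Let $\mathcal Z=\{(UV^\top,\tau):U\in\R^{d_1\times r},V\in\R^{d_2\times r},\tau\in\R\}$. For an integer $1\le k\le r\min\{d_1,d_2\}$, the choice
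\[
\Lambda=(1+d_1r/k)(1+d_2r/k),\qquad K=4k\ell
\]
satisfies the condition of Theorem~\ref{thm:hf} and gives $B\le2240\,d_1d_2r^2\ell/k$.
\end{lemma}
\begin{proof}
An element of $\mathcal P_j$ is a sum over $i\le j$ of $\tau^{j-i}$ times a polynomial that is homogeneous of degree $i$ in $U$ and of degree $i$ in $V$. Put $a_1=k/(k+d_1r)$ and $a_2=k/(k+d_2r)$, so that $a_1a_2=1/\Lambda\le1/4$. Then
\[
H(1/\Lambda)\le\frac43\sum_{i\ge0}\binom{d_1r+i-1}{i}a_1^i\binom{d_2r+i-1}{i}a_2^i
\le\frac43(1-a_1)^{-d_1r}(1-a_2)^{-d_2r}\le\frac43e^{2k}.
\]
Hence $\log(eH(1/\Lambda))\le4k$. Finally, $\Lambda\le4d_1d_2r^2/k^2$.
\end{proof}

\begin{corollary}[Squared loss]\label{cor:sq}
For arbitrary labels $y_t\in[-1,1]$, feed $g_t=(\hat y_t-y_t)/2$ to the forecaster of Lemma~\ref{lem:hilbert}. For every $\Theta$ of rank at most $r$ with $\|\Theta\|_F\le1$,
\[
\sum_{t\le T}(\hat y_t-y_t)^2-\sum_{t\le T}(\ip{X_t}\Theta-y_t)^2\le5B=O\Big(\frac{d_1d_2r^2\log T}{k}\Big).
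\]
\end{corollary}
\begin{proof}
The left side equals $4\sum_tg_t(\hat y_t-\ip{X_t}\Theta)-Q_T(\Theta)$. Apply Theorem~\ref{thm:hf} and $4\sqrt{B(4K+Q)}\le4B+4K+Q$.
\end{proof}

The argument is not specific to matrices. If the entries of $\Theta$ are forms of a fixed degree $c$ in $p$ parameters, the same count with $\Lambda=(1+p/k)^c$ gives $H(1/\Lambda)\le2e^k$ for $k\le p$. The regret is then $O(p^c\log(T)/k^{c-1})$ at degree $K=O(k\log T)$. This covers low-rank tensors.

\subsection{Computational Complexity}\label{sec:time}
Expand $(UV^\top,\tau)^{\otimes j}$ in the monomials of $U,V,\tau$. There are at most $(Dr^2+1)^j$ of them, and their coefficient tensors span $\mathcal V_j$. Gaussian elimination therefore yields bases of $\mathcal V_j$ and $\mathcal P_j$ for all $j\le K$ in $D^{O(K)}$ operations. In these bases $\M_x$, $e^{\M_S}$ and both norms are explicit matrices of size $D^{O(K)}$. What remains in each round is one $\ell$-th root of a positive definite operator. It need not be exact, because the proof tolerates an error of $1/(4T)$ in $\phi_t$ on $[-1,1]$. Since $K=4k\ell$, this proves the running time in Theorem~\ref{thm:lin}.

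\section{Low-rank Generalized Linear Bandit}
The forecaster sees the loss only through $g_t$, so Algorithm~\ref{alg:bandit} handles a nonlinear link with no change. The reward need not come from an exponential family.
\begin{thm}[Regret of LowHF with a link function]\label{thm:glm}
Let Assumption~\ref{as:link} hold, and let $k$ and $\delta$ be as in Theorem~\ref{thm:lin}. For fixed or changing arm sets, with probability at least $1-\delta$,
\[
R_T=O\bigg(\frac{L_\mu\big(L_\mu+R\sqrt{\log(T/\delta)}\big)}{\kappa_\mu}\;d_1d_2\,r\sqrt{T/k}\;\log T\bigg).
\]
The running time is that of Theorem~\ref{thm:lin}.
\end{thm}
The proof is in Appendix~\ref{app:bandit}.

\section{Lower Bound for Time-bounded Learners}
A lower bound on running time needs a hardness assumption. Ours says that it is hard to notice a structured vector near the kernel of a Gaussian matrix.
\begin{defini}[Planted kernel problem]\label{def:pk}
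Let $N=qb^2$, and view $\R^N$ as the space of $q$-tuples of $b\times b$ matrices. A \emph{spike} is a vector $\theta=N^{-1/2}(u_1v_1^\top,\dots,u_qv_q^\top)$ with $u_i,v_i\in\{\pm1\}^b$. Under $\mathbb Q$, the matrix $A\in\R^{m\times N}$ has independent standard Gaussian entries. Under $\mathbb P$, the $u_i,v_i$ are drawn independently and uniformly, and the rows of $A$ are then independent with law $\mathcal N\big(0,I-(1-N^{-8})\theta\theta^\top\big)$.
\end{defini}
\begin{assumption}\label{as:hard}
Fix any $\gamma\in(0,1)$ and any sequence of sizes with $N\to\infty$, $q\ge N^\gamma$ and $m=\lfloor N^{1-\gamma}\rfloor$. Every randomized test that runs in time $\exp(q^{1-\gamma})$, with $O(\log N)$ bits of advice, distinguishes $\mathbb P$ from $\mathbb Q$ with advantage $o(1)$.
\end{assumption}
This is the model of \citet{bkw} with a block rank-one spike whose strength is polynomially close to $-1$. The sample size is far below the spectral threshold. The usual form of evidence is available.
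\begin{prop}\label{prop:ld}
If $m\le N/8$, every polynomial $f$ of degree at most $q/8$ in the entries of $A$ satisfies
$(\E_{\mathbb P}f-\E_{\mathbb Q}f)^2\le\frac{4m+16}{N}\operatorname{Var}_{\mathbb Q}f$.
\end{prop}
The proof is in Appendix~\ref{app:ld}. Low-degree bounds do not imply hardness in general \citep{mao}, so we assume hardness only for this one problem.

\begin{thm}[Lower Bound]\label{thm:lower}
Let Assumption~\ref{as:hard} hold, and fix $\gamma\in(0,1)$ and $C\ge13$. Let $d_1=d_2=d\to\infty$, with
\[
r\le d/3,\qquad\max\{r^2,d^\gamma\}\le k\le dr,\qquad d^{13}\le T\le d^C .
\]
Consider any algorithm for the linear case with running time at most $\exp(k^{1-\gamma})$. For all large $d$:
\begin{enumerate}
\item[(a)] on some instance with changing arm sets, $\E R_T\ge d^{2-\gamma}\,r\sqrt{T/k}$;
\item[(b)] on some instance with a fixed arm set, $\E R_T\ge d^{2-\gamma}\,r^2\sqrt T/k$.
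\end{enumerate}
In both cases the noise is standard Gaussian and each arm set is an explicit union of at most $d$ ellipsoids.
\end{thm}
Since $\gamma$ is arbitrary, part (a) matches Theorem~\ref{thm:lin} up to $d^{o(1)}$ factors in the regret and in the logarithm of the running time. Corollary~\ref{cor:sq} is then optimal in the same sense, because the conversion of \citet{o2cs} would turn a better forecaster into a better bandit algorithm. Part (b) and Theorem~\ref{thm:lin} show that, on fixed arm sets too, a polynomial gain over $d^2\sqrt T$ is possible exactly when $k/r^2$ is polynomially large.

The proof is in Appendix~\ref{app:lower}. It places $J\asymp k/r^2$ copies of the planted kernel problem on disjoint entries of a $d\times d$ matrix, so that a rank-$r$ matrix can activate any single copy. To a time-bounded learner each copy looks like an unstructured linear bandit of dimension $m\approx d^2r^2/k$. The arm sets are then chosen to hide which copy is active, which forces regret of order $m\sqrt{JT}$.

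\section{Conclusion \& Future Work}
We showed that time $\exp(\widetilde O(k))$ suffices for regret $\widetilde O(d^2r\sqrt{T/k})$ in low-rank generalized linear bandits, with no conditioning assumption on the arms or on $\Theta^*$. Under Assumption~\ref{as:hard} this is optimal for changing arm sets.

Three questions remain. The first is to close the gap of $\sqrt k/r$ for fixed arm sets; at $k=dr$ it is the gap between the upper and lower bounds of \citet{lu}. The second is to derive Assumption~\ref{as:hard} from a more standard conjecture. The third is to find other structured models for which Theorem~\ref{thm:hf} gives the best trade-off.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{oful} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abbasi-Yadkori et~al.(2012)]{o2cs} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Online-to-confidence-set conversions and application to sparse stochastic bandits. \emph{AISTATS}, 2012.
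\bibitem[Arveson(1998)]{arveson} W. Arveson. Subalgebras of $C^*$-algebras III: Multivariable operator theory. \emph{Acta Math.}, 181, 1998.
\bibitem[Bandeira et~al.(2020)]{bkw} A. Bandeira, D. Kunisky and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}, 2020. arXiv:1902.07324.
\bibitem[Barvinok(2002)]{barvinok} A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Found. Comput. Math.}, 2, 2002.
\bibitem[Behrend(1946)]{behrend} F. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{PNAS}, 32, 1946.
\bibitem[Buhai et~al.(2024)]{bdt} R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. \emph{COLT}, 2024.
\bibitem[Courtois et~al.(2000)]{xl} N. Courtois, A. Klimov, J. Patarin and A. Shamir. Efficient algorithms for solving overdefined systems of multivariate polynomial equations. \emph{EUROCRYPT}, 2000.
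\bibitem[Cutkosky and Orabona(2018)]{co} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem[Hsieh and Kothari(2022)]{hk} J.-T. Hsieh and P. Kothari. Algorithmic thresholds for refuting random polynomial systems. \emph{SODA}, 2022. arXiv:2110.08677.
\bibitem[Huang et~al.(2021)]{huang} B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. \emph{NeurIPS}, 2021.
\bibitem[Jang et~al.(2021)]{jang21} K. Jang, K.-S. Jun, S.-Y. Yun and W. Kang. Improved regret bounds of bilinear bandits using action space analysis. \emph{ICML}, 2021.
\bibitem[Jang et~al.(2024)]{jang24} K. Jang, C. Zhang and K.-S. Jun. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. \emph{ICML}, 2024. arXiv:2402.11156.
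\bibitem[Jin(2026)]{jin} T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem[Jun et~al.(2017)]{jun17} K.-S. Jun, A. Bhargava, R. Nowak and R. Willett. Scalable generalized linear bandits: Online computation and hashing. \emph{NeurIPS}, 2017.
\bibitem[Jun et~al.(2019)]{jun19} K.-S. Jun, R. Willett, S. Wright and R. Nowak. Bilinear bandits with low-rank structure. \emph{ICML}, 2019.
\bibitem[Kang et~al.(2022)]{kang} Y. Kang, C.-J. Hsieh and T. Lee. Efficient frameworks for generalized low-rank matrix bandit problems. \emph{NeurIPS}, 2022.
\bibitem[Kelner et~al.(2024)]{kkmr} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{COLT}, 2024.
\bibitem[Lattimore and Hao(2021)]{lh} T. Lattimore and B. Hao. Bandit phase retrieval. \emph{NeurIPS}, 2021.
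\bibitem[Lu et~al.(2021)]{lu} Y. Lu, A. Meisami and A. Tewari. Low-rank generalized linear bandit problems. \emph{AISTATS}, 2021. arXiv:2006.02948.
\bibitem[Mao(2026)]{mao} S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.
\bibitem[Johnston et~al.(2023)]{jlv} N. Johnston, B. Lovitz and A. Vijayaraghavan. Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond. \emph{FOCS}, 2023.
\bibitem[Raghavendra et~al.(2017)]{rrs} P. Raghavendra, S. Rao and T. Schramm. Strongly refuting random CSPs below the spectral threshold. \emph{STOC}, 2017.
\bibitem[Rusmevichientong and Tsitsiklis(2010)]{rt} P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. \emph{Math. Oper. Res.}, 35, 2010.
\bibitem[Ruzsa and Szemer\'edi(1978)]{rs} I. Ruzsa and E. Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai}, 18, 1978.
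\bibitem[van Erven and Koolen(2016)]{metagrad} T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. \emph{NeurIPS}, 2016.
\bibitem[Vovk et~al.(2005)]{vovk} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem[Ye(1992)]{ye} Y. Ye. On affine scaling algorithms for nonconvex quadratic programming. \emph{Math. Program.}, 56, 1992.
\end{thebibliography}

\appendix
\section{Proof for Theorem~\ref{thm:hf}}\label{app:hf}
\subsection{Useful Lemmas}
Throughout this subsection $G\succeq G_0$ and $\|x\|_2^2\le2$, so that $Kx^\top G^{-1}x\le1$. We write $G'=G+xx^\top$ and $\M=\M_x$. On $\mathcal A$, norms and inner products without a subscript, and the adjoint $\M^*$, refer to $\|\cdot\|_G$.

\begin{lemma}\label{lem:basic}
We have $\|\M\|_{\mathrm{op}}^2\le1/\lambda$, and $\|f\|_{G'}^2\le\|f\|^2-\frac\lambda2\|\M^*f\|^2$ for all $f\in\mathcal A$.
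\end{lemma}
\begin{proof}
Replacing $\mathcal Z$ by $G^{1/2}\mathcal Z$ and $x$ by $G^{-1/2}x$, we may assume that $G=I$ and $K\|x\|_2^2\le1$. Put $c_j=j!/\lambda^j$. Represent $f^{(j)}$ by the tensor $F_j\in\mathcal V_j$ with $f^{(j)}(z)=\ip{F_j}{z^{\otimes j}}$, so that $|f^{(j)}|_I=\|F_j\|_2$. For $j<K$, the product $\M f^{(j)}$ is represented by the orthogonal projection of $x\otimes F_j$ onto $\mathcal V_{j+1}$. The first claim follows from $c_{j+1}\|x\|_2^2\le c_j/\lambda$.

Let $\iota$ contract the first factor of a tensor with $x$. It sends $z^{\otimes j}$ to $\ip xz z^{\otimes(j-1)}$, so it maps $\mathcal V_j$ into $\mathcal V_{j-1}$. Hence the part of $\M^*f$ of degree $j-1$ is represented by $(c_j/c_{j-1})\iota F_j=(j/\lambda)\iota F_j$, and
\[
\lambda\|\M^*f\|^2=\sum_{j=1}^Kc_j\,j\|\iota F_j\|_2^2 .
\]
Consider the sum of the $j$ operators that apply $xx^\top$ to one tensor factor, and let $N_j$ be its compression to $\mathcal V_j$. Then $0\preceq N_j\preceq I$. Since $F_j$ is symmetric, $\ip{F_j}{N_jF_j}=j\|\iota F_j\|_2^2$. The compression of $(I+xx^\top)^{\otimes j}$ to $\mathcal V_j$ dominates $I+N_j$, and the dual norm is given by its inverse. Therefore
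\[
|f^{(j)}|_{G'}^2\le\ip{F_j}{(I+N_j)^{-1}F_j}\le\|F_j\|_2^2-\tfrac j2\|\iota F_j\|_2^2 .
\]
Multiply by $c_j$ and sum over $j$.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
For $|g|\le1$ and $f\in\mathcal A$,
\[
\|e^{g\M}f\|_{G'}^2\le\|f\|^2+2g\ip f{\M f}+3\|\M f\|^2-11\Lambda\|\M^*f\|^2 .
\]
\end{lemma}
\begin{proof}
Write $e^{g\M}f=f+h$. Then $h=g\M f+\M\mathsf E\M f$, where $\mathsf E=\sum_{i\ge2}g^i\M^{i-2}/i!$. Since $\lambda\ge50$, we have $\|\M\|_{\mathrm{op}}\le1/7$ and $\|\mathsf E\|_{\mathrm{op}}\le1$. Thus
\[
\|h\|\le\tfrac87\|\M f\|,\qquad 2\ip fh\le2g\ip f{\M f}+\|\M^*f\|^2+\|\M f\|^2 .
\]
Also $\|\M^*(f+h)\|^2\ge\frac12\|\M^*f\|^2-\|h\|^2/\lambda$. Lemma~\ref{lem:basic}, applied to $f+h$, now gives
\[
\|f+h\|_{G'}^2\le\|f\|^2+2\ip fh+\tfrac32\|h\|^2-\tfrac\lambda4\|\M^*f\|^2 .
\]
The claim follows from $1+\frac32(\frac87)^2\le3$ and $\lambda/4-1\ge11\Lambda$.
\end{proof}

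For a single $f$ the term $\|\M f\|^2$ can be far larger than $\|\M^*f\|^2$. The next lemma shows that this does not happen on average under the weights of our potential. Fix $S$ and take a singular value decomposition of the invertible map $e^{\M_S}$:
\begin{equation}\label{eq:svd}
e^{\M_S}e_i=\sigma_if_i,\qquad w_i=\sigma_i^{2/\ell}.
\end{equation}
Here $(e_i)$ is an orthonormal basis for $\|\cdot\|_\circ$, $(f_i)$ is an orthonormal basis for $\|\cdot\|_G$, and $\sigma_i>0$. Thus $W(S,G)e_i=\sigma_i^2e_i$ and $\Phi(S,G)=\sum_iw_i$.

\begin{lemma}[Balance]\label{lem:balance}
We have $\sum_iw_i\ip{f_i}{\M f_i}=\tr\big(W(S,G)^{1/\ell}\M\big)$, and
\[
\sum_iw_i\|\M f_i\|^2\le e\Lambda\sum_iw_i\|\M^*f_i\|^2+\frac{\Phi(S,G)}{\lambda T}.
\]
\end{lemma}
\begin{proof}
Let $a_{ij}=\ip{f_i}{\M f_j}$ and $b_{ij}=\ip{e_i}{\M e_j}_\circ$. Since $\M$ commutes with $e^{\M_S}$,
\[
\sigma_j\M f_j=e^{\M_S}\M e_j=\sum_ib_{ij}\sigma_if_i,\qquad\text{so}\qquad a_{ij}=\frac{\sigma_i}{\sigma_j}\,b_{ij}.
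\]
In particular $a_{ii}=b_{ii}$, which is the first claim.

The operator $\M$ raises the degree by one, so Lemma~\ref{lem:basic} for $G_0$ gives $\sum_ib_{ij}^2=\|\M e_j\|_\circ^2\le\Lambda^\ell/\lambda$. We split the sum $\sum_jw_j\|\M f_j\|^2=\sum_{i,j}w_ja_{ij}^2$ in two. The pairs with $w_j\le e\Lambda w_i$ contribute at most
\[
e\Lambda\sum_{i,j}w_ia_{ij}^2=e\Lambda\sum_iw_i\|\M^*f_i\|^2 .
\]
For every other pair, $\sigma_i^2/\sigma_j^2=(w_i/w_j)^\ell\le(e\Lambda)^{-\ell}\le\Lambda^{-\ell}/T$. These pairs contribute at most $\sum_jw_j\Lambda^{-\ell}T^{-1}\sum_ib_{ij}^2\le\Phi(S,G)/(\lambda T)$.
\end{proof}

\subsection{Proof for the Theorem}
\begin{proof}
Write $W_t=W(S_t,G_t)$ and $\Phi_t=\Phi(S_t,G_t)$.

\emph{The potential stays bounded.} Take the decomposition~\eqref{eq:svd} for $(S_{t-1},G_{t-1})$, and let $\M=\M_{x_t}$. We have $e^{\M_{S_t}}e_i=\sigma_ie^{\tilde g_t\M}f_i$. Jensen's inequality and the bound $u^{1/\ell}\le1+(u-1)/\ell$ give
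\[
\Phi_t=\sum_i\ip{e_i}{W_t^{1/\ell}e_i}_\circ\le\sum_i\ip{e_i}{W_te_i}_\circ^{1/\ell}
=\sum_iw_i\|e^{\tilde g_t\M}f_i\|_{G_t}^{2/\ell}
\le\Phi_{t-1}+\frac1\ell\sum_iw_i\big(\|e^{\tilde g_t\M}f_i\|_{G_t}^2-1\big).
\]
Apply Lemma~\ref{lem:step} to each $f_i$, and then Lemma~\ref{lem:balance}. Since $3e\le11$,
\begin{equation}\label{eq:rec}
\Phi_t\le\Phi_{t-1}+\frac2\ell\,\tilde g_t\phi_t(\hat y_t)+\frac{3\Phi_{t-1}}{\ell\lambda T}\le\Big(1+\frac1T\Big)\Phi_{t-1},
\end{equation}
where we used $\tilde g_t\phi_t(\hat y_t)\le0$. The constant $1\in\mathcal A$ has $\|1\|_\circ=1$ and $\|e^{\M_S}1\|_G\ge1$, so $\Phi\ge1$ always. Hence~\eqref{eq:rec} survives an error of $1/(4T)$ in $\phi_t$, as claimed in Section~\ref{sec:time}.

The operator $W_0$ acts on $\mathcal P_j$ as the scalar $\Lambda^{-\ell j}$, so $\Phi_0\le H(1/\Lambda)$. Therefore $\Phi_t\le eH(1/\Lambda)$ for all $t\le T$.

\emph{The potential controls every comparator.} By the choice of $K$,
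\[
\|e^{\M_{S_t}}1\|_{G_t}^2\le\|W_t\|_{\mathrm{op}}\le\Phi_t^\ell\le e^K .
\]
The part of $e^{\M_{S_t}}1$ of degree $K$ is $z\mapsto\ip{S_t}z^K/K!$. Keeping only this part and using~\eqref{eq:eval}, we get $\ip{S_t}z^{2K}\le K!\,(e\lambda)^K(z^\top G_tz)^K$ for all $z\in\mathcal Z$. Hence
\[
\ip{S_t}z^2\le e\lambda K\,z^\top G_tz\le B\,z^\top G_tz .
\]
For $z=(\Theta,1)$ we have $\ip{S_t}z=\sum_{s\le t}\tilde g_s(\hat y_s-\ip{X_s}\Theta)$ and $z^\top G_tz\le4K+Q_t(\Theta)$.

It remains to replace $\tilde g_s$ by $g_s$. If they differ, then $\tilde g_s=0$ and $g_s\phi_s(\hat y_s)>0$. In that case $\phi_s$ has no zero in $[-1,1]$, and $\hat y_s=-\operatorname{sign}g_s$. Since $|\ip{X_s}\Theta|\le1$, the omitted term $g_s(\hat y_s-\ip{X_s}\Theta)$ is at most zero.
\end{proof}

\section{Proof for Theorems~\ref{thm:lin} and~\ref{thm:glm}}\label{app:bandit}
Theorem~\ref{thm:lin} is a special case of Theorem~\ref{thm:glm}. The argument follows \citet{o2cs} and \citet{jun17}.
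\begin{proof}
Let $\epsilon_t=\hat y_t-\ip{X_t}{\Theta^*}$ and $Q_t=\sum_{s\le t}\epsilon_s^2$. With probability at least $1-\delta/2$ we have $|\eta_t|\le R\sqrt{2\log(4T/\delta)}$ for all $t\le T$. Then no $g_t$ is clipped, and Assumption~\ref{as:link} gives
\[
Yg_t\epsilon_t\ge\kappa_\mu\epsilon_t^2-\eta_t\epsilon_t .
\]
Since $\epsilon_t$ is determined before $\eta_t$, the process $\exp\big(a\sum_{s\le t}\eta_s\epsilon_s-a^2R^2Q_t/2\big)$ is a supermartingale for every $a$. Take $a=\kappa_\mu/R^2$. By Ville's inequality, with probability at least $1-\delta/2$, for all $t$,
\[
\sum_{s\le t}\eta_s\epsilon_s\le\frac{\kappa_\mu}2Q_t+\frac{R^2\log(2/\delta)}{\kappa_\mu}\le\frac{\kappa_\mu}2Q_t+\frac{Y^2}{2\kappa_\mu}.
\]
On these two events Theorem~\ref{thm:hf} yields
\[
\frac{\kappa_\mu}2Q_t\le Y\sqrt{B(4K+Q_t)}+\frac{Y^2}{2\kappa_\mu}\le\frac{\kappa_\mu}4(4K+Q_t)+\frac{(B+\frac12)Y^2}{\kappa_\mu}.
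\]
As $Y\ge\kappa_\mu$ and $B\ge4K+3$, it follows that $1+Q_t\le\beta$. So $\Theta^*\in\mathcal C_t$ for all $t\le T$.

Let $V_t=I+\sum_{s\le t}\operatorname{vec}(X_s)\operatorname{vec}(X_s)^\top$. By the triangle inequality, any two points of $\mathcal C_t$ are within distance $2\sqrt\beta$ in the norm $\|\cdot\|_{V_t}$. By optimism, the regret in round $t$ is at most
\[
L_\mu\big(\ip{X_t}{\widetilde\Theta_t-\Theta^*}+1/T\big)\le L_\mu\big(2\sqrt\beta\,\|X_t\|_{V_{t-1}^{-1}}+1/T\big).
\]
The elliptical potential lemma \citep[Lemma~11]{oful} states that $\sum_{t\le T}\|X_t\|^2_{V_{t-1}^{-1}}\le2D\log(1+T/D)$. With the Cauchy--Schwarz inequality,
\[
R_T\le2L_\mu\sqrt{2\beta DT\log(1+T/D)}+L_\mu .
\]
Substitute $\beta=5BY^2/\kappa_\mu^2$ and the bound on $B$ from Lemma~\ref{lem:hilbert}.
\end{proof}

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Useful Lemmas}
The first lemma is the construction of \citet{rs}, applied to blocks.
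\begin{lemma}[Embedding]\label{lem:embed}
Let $n\ge r$ and $3nb\le d$, and let $\mathcal B\subseteq[n]$ contain no nontrivial three-term arithmetic progression. Put $q=r|\mathcal B|$ and $N=qb^2$, and let $J\le n/r$. There are coordinate projections $\pi_1,\dots,\pi_J:\R^{d\times d}\to\R^N$ onto disjoint sets of entries with the following property. For every $a\in[J]$ and every spike $\theta$, some matrix $\Theta_{a,\theta}$ of rank at most $r$ satisfies
\[
\pi_j\Theta_{a,\theta}=\mathbf 1\{j=a\}\,\theta\quad(j\in[J]),\qquad\|\Theta_{a,\theta}\|_F\le dr/\sqrt N .
\]
\end{lemma}
\begin{proof}
Cut the first $3nb$ rows and columns into groups of size $b$. Give the pair $(c,x)\in[n]\times\mathcal B$ the block in position $(c+x,c+2x)$. Different pairs get different blocks. Choose disjoint sets $I_1,\dots,I_J\subseteq[n]$ of size $r$, and let $\pi_j$ read the $q$ blocks with $c\in I_j$.

Index the blocks of $\sqrt N\theta$ as $u_{c,x}v_{c,x}^\top$ with $(c,x)\in I_a\times\mathcal B$. For each $x\in\mathcal B$, let $U_c\in\R^d$ equal $u_{c,x}$ on group $c+x$, and let $V_c\in\R^d$ equal $v_{c,x}$ on group $c+2x$. All their other entries are zero. Set $\Theta_{a,\theta}=N^{-1/2}\sum_{c\in I_a}U_cV_c^\top$. Its rank is at most $r$, and its entries are at most $r/\sqrt N$ in absolute value.

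The nonzero blocks of $U_cV_c^\top$ are in positions $(c+x,c+2y)$ with $x,y\in\mathcal B$. If such a position equals $(c'+z,c'+2z)$ with $z\in\mathcal B$, then $x+z=2y$. This forces $x=y=z$ and $c=c'$. So among the assigned blocks, $U_cV_c^\top$ fills exactly those of the pairs $(c,x)$, and it does so with the required values.
\end{proof}

Next we define a game with no rank constraint. Let
\[
\sigma^2=\frac{Jm}{8T},\qquad\Delta=\sigma\sqrt m,\qquad\text{so that}\qquad\Delta T=m\sqrt{JT/8}.
\]
Draw $a$ uniformly from $[J]$ and, independently, $\zeta\sim\mathcal N(0,I_m)$. Put $\xi=\sigma\zeta$. In round $t$ the player picks $j_t\in[J]$ and $x_t\in\mathcal D_{t,j_t}\subset\R^m$, and observes $y_t=\mathbf 1\{j_t=a\}\ip{x_t}\xi+\eta_t$ with standard Gaussian noise. Define
\[
\Sigma_{t,j}=\Big(\sigma^{-2}I+\sum_{s<t:\,j_s=j}x_sx_s^\top\Big)^{-1},\qquad\nu_{t,j}=\Sigma_{t,j}\sum_{s<t:\,j_s=j}y_sx_s .
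\]
These depend only on the observed history. Given that history and $a$, the law of $\xi$ is $\mathcal N(\nu_{t,a},\Sigma_{t,a})$. The game has two versions:
\begin{enumerate}
\item[(a)] $\mathcal D_{t,j}=\{x:\|x\|_2\le1,\ x\perp\nu_{t,j}\}$;
\item[(b)] $J=1$, and $\mathcal D_{t,1}$ is the unit ball.
\end{enumerate}
The regret in the game is $\mathcal R=\sum_t\big(\max_{x\in\mathcal D_{t,a}}\ip x\xi-\mathbf 1\{j_t=a\}\ip{x_t}\xi\big)$. Version (b) is the classical instance of \citet{rt}.

\begin{lemma}\label{lem:game}
Suppose $m\ge4$ and $\Delta\le1$. In both versions, every randomized player has $\mathcal R\ge\Delta T/8$ with probability at least $1/256$.
\end{lemma}
\begin{proof}
We have $0\le\mathcal R\le2T\|\xi\|_2$, so $\E\mathcal R^2\le4\Delta^2T^2$. By the Paley--Zygmund inequality it suffices to show that $\E\mathcal R\ge\Delta T/4$. We use that a centered Gaussian vector with covariance $\Sigma$ has expected norm at least $\sqrt{(2/\pi)\tr\Sigma}$.

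In version (b), the best reward has mean at least $\sqrt{2/\pi}\,\Delta$, and the player's reward has mean at most $\E\|\nu_{t,1}\|_2$. Moreover,
\[
\E\|\nu_{t,1}\|_2^2=\E\tr(\sigma^2I-\Sigma_{t,1})\le\sigma^4T=\Delta^2/8 .
\]
This suffices, since $\sqrt{2/\pi}-1/\sqrt8\ge1/4$.

In version (a), the player's reward has mean zero, because $x_t\perp\nu_{t,j_t}$. Let $T_j$ be the number of rounds with $j_t=j$. Let $P_j$ be the law of the history given $a=j$, and let $P_0$ be its law when every $y_t$ is pure noise. Under $P_j$, given the past and the action, $y_t\sim\mathcal N(0,1+v_t)$ with $v_t=\mathbf 1\{j_t=j\}\,x_t^\top\Sigma_{t,j}x_t\le\sigma^2$. Since $\mathrm{KL}(\mathcal N(0,1)\,\|\,\mathcal N(0,1+v))\le v^2/4$, the chain rule gives
\[
\frac1J\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{\sigma^4}{4J}\sum_j\E_{P_0}T_j=\frac{\sigma^4T}{4J}=\frac{\Delta^2}{32}\le\frac1{32}.
\]
By Pinsker's inequality, the average total variation distance between $P_0$ and $P_j$ is at most $1/8$. In any history, at most $J/8$ indices have $T_j>8T/J$. Hence $T_a\le8T/J=m/\sigma^2$ with probability at least $3/4$.

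Suppose that index $a$ was used at most $m/\sigma^2$ times before round $t$. Then $\tr\Sigma_{t,a}\ge m^2/\tr\Sigma_{t,a}^{-1}\ge m\sigma^2/2$. The best reward is the norm of the projection of $\xi$ onto $\nu_{t,a}^\perp$. Given the history and $a$, this projection is a centered Gaussian vector whose covariance has trace at least $m\sigma^2/2-\sigma^2\ge\Delta^2/4$. So the best reward has mean at least $\frac34\sqrt{2/\pi}\,\frac\Delta2\ge\Delta/4$ in every round.
\end{proof}

\subsection{Proof for the Theorem}
\begin{proof}
\emph{Parameters.} Let $n=\max\{r,\lfloor k/(3r)\rfloor\}$ and $b=\lfloor d/(3n)\rfloor$. Then $k/(6r)\le n\le\min\{k/r,d/3\}$, so $b\ge1$ and $b=\Omega(dr/k)$. By \citet{behrend}, one can construct in polynomial time a progression-free set $\mathcal B\subseteq[n]$ of size $ne^{-O(\sqrt{\log n})}$. In Lemma~\ref{lem:embed} this gives
\[
q=k\,d^{-o(1)},\qquad N=d^{2-o(1)}r^2/k\ge d^{1-o(1)} .
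\]
Take $J=\lfloor n/r\rfloor=\Omega(k/r^2)$ for part (a), and $J=1$ for part (b). Note that $JN\le d^2$. Let $m=\lfloor N^{1-\gamma/4}\rfloor$, so that $m\ge d^{2-\gamma/2-o(1)}r^2/k$. In both parts the claimed lower bound is $o(\Delta T)$. Also $\sigma^2\le d^2/T\le d^{-11}$, so Lemma~\ref{lem:game} applies for large $d$.

Suppose that the claim fails for infinitely many $d$. Along that sequence the algorithm has expected regret $o(\Delta T)$, uniformly over the instances in question. We build a test for Definition~\ref{def:pk}.

\emph{The test.} Given $A$, draw $a$ and $\zeta$, and obtain $\widetilde A$ by adding $\zeta/N$ to the first column of $A$. Simulate the relevant version of the game with the algorithm as the player, presenting the action $(j,x)$ as the matrix
\[
X(j,x)=\pi_j^\top(\widetilde A^\top x)/(3\sqrt N).
\]
Answer ``$\mathbb Q$'' if $\mathcal R\ge\Delta T/8$, and ``$\mathbb P$'' otherwise.

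Almost surely $\widetilde A$ has full row rank, so a nonzero arm determines $(j,x)$; the zero arm is read as $(1,0)$. Under both hypotheses $\|\widetilde A\|_{\mathrm{op}}\le3\sqrt N$ with probability $1-o(1)$, and then all arms have norm at most one. If this bound fails, or if the algorithm exceeds its time or returns an invalid arm, the test plays zero from then on.

Each arm set is a union of $J$ linear images of a ball. An oracle call therefore consists of $J$ maximizations of a quadratic function over an ellipsoid, which take polynomial time to the required accuracy \citep{ye}. So the test runs in time $\exp(O(k^{1-\gamma}))\,\mathrm{poly}(d)\le\exp(q^{1-\gamma/4})$. Moreover, $q\ge d^{\gamma-o(1)}\ge N^{\gamma/4}$.

\emph{Under $\mathbb Q$.} The relative entropy of the law of $(\widetilde A,a,\zeta)$ with respect to that of $(A,a,\zeta)$ is $m/(2N^2)=o(1)$. When the matrix is independent of $(a,\zeta)$, the algorithm is simply a randomized player. By Lemma~\ref{lem:game}, the test answers ``$\mathbb Q$'' with probability at least $1/256-o(1)$.

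\emph{Under $\mathbb P$.} Replacing $\theta$ by the spike $-\theta$ if necessary, assume that its first coordinate is $N^{-1/2}$. We have $A\theta=N^{-4}\chi$ with $\chi\sim\mathcal N(0,I_m)$. Hence $\widetilde A\theta=N^{-3/2}(\zeta+N^{-5/2}\chi)$. Let $\Theta^*=3\sigma N^2\Theta_{a,\theta}$. This matrix has rank at most $r$, its norm is at most $3\sigma N^{3/2}dr\le\sigma d^5\le1$, and
\[
\ip{X(j,x)}{\Theta^*}=\mathbf 1\{j=a\}\ip x{\xi'},\qquad\xi'=\xi+\sigma N^{-5/2}\chi .
\]
So whenever $\|\widetilde A\|_{\mathrm{op}}\le3\sqrt N$, the matrix $\Theta^*$ and the same rule for the arm sets form a valid instance. Call the run on this instance the true run. It differs from the simulation only in that the rewards use $\xi'$ in place of $\xi$. The expected relative entropy between the two runs is at most
\[
\frac T2\,\E\|\xi-\xi'\|_2^2=\frac{Jm^2}{16N^5}\le\frac{d^2}{N^4}=o(1).
\]
In the true run $\mathcal R\le R_T+2T\|\xi-\xi'\|_2$, and both terms have mean $o(\Delta T)$. By the inequalities of Markov and Pinsker, the test answers ``$\mathbb Q$'' with probability $o(1)$.

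The test has advantage at least $1/256-o(1)$, and its advice $(d,r,k,T)$ takes $O(\log N)$ bits. This contradicts Assumption~\ref{as:hard} with $\gamma/4$ in place of $\gamma$.
\end{proof}

\section{Proof for Proposition~\ref{prop:ld}}\label{app:ld}
\begin{proof}
The first step is the computation of \citet{bkw}. Put $\rho=1-N^{-8}$. Given $\theta$, the likelihood ratio of one row $x$ has the Hermite expansion $\sum_j\frac{(-\rho)^j}{2^jj!}\mathrm{He}_{2j}(\ip x\theta)$. For two spikes $\theta,\theta'$, the parts of degree $2j$ have inner product $\binom{2j}j4^{-j}(\rho\ip\theta{\theta'})^{2j}$ under $\mathbb Q$. This is the $j$-th Taylor term of $(1-u)^{-1/2}$ at $u=\rho^2\ip\theta{\theta'}^2$. With $m$ rows the series becomes that of $(1-u)^{-m/2}$. Let $L$ be the projection of $d\mathbb P/d\mathbb Q$ onto the polynomials of degree at most $q/8$. For independent random spikes $\theta,\theta'$ we obtain
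\[
\operatorname{Var}_{\mathbb Q}L\le\sum_{1\le j\le q/16}\binom{m/2+j-1}{j}\,\E\ip\theta{\theta'}^{2j}.
\]
Now $\ip\theta{\theta'}=(qb)^{-1}\sum_{i\le q}Z_iZ_i'$, where the $Z_i,Z_i'$ are independent sums of $b$ random signs, divided by $\sqrt b$. Their odd moments vanish, and their even moments are at most the standard Gaussian ones. Replacing them by Gaussians gives
\[
\E\ip\theta{\theta'}^{2j}\le\frac{(2j-1)!!\;q(q+2)\cdots(q+2j-2)}{(qb)^{2j}}\le j!\,\Big(\frac4N\Big)^j .
\]
The binomial coefficient is at most $(m/2+j)^j/j!$, and $(2m+4j)/N\le1/2$ in the range of the sum. Therefore
\[
\operatorname{Var}_{\mathbb Q}L\le\sum_{j\ge1}\frac{2m+4j}N\,2^{1-j}=\frac{4m+16}N .
\]
Finally, $\E_{\mathbb P}f-\E_{\mathbb Q}f=\operatorname{Cov}_{\mathbb Q}(L,f)$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}
\end{document}
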